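# Twin Tasks: The Exact Cost of Layer Normalisation for In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a context on a Pre-LayerNorm (Pre-LN) transformer can be written as a family of implicit parameter updates, one for each token and block [5, 10]. We ask whether the weight updates determine the task. In the linear regression setting of [10], they do not. Every task has a twin that induces the same distribution of weight updates in every Pre-LN network, so the risk has an explicit floor at all depths and context lengths. We then find the optimal risk at each width when the linear embedding is also learned. With $m$ features and $n\gg m$ examples, it is zero from width $m+2$ onwards and asymptotic to $(2m-1)\log(n/m)/n$ at width $m+1$. At smaller widths it approaches a positive integer at rate $n^{-1/2}$, with a constant that we also determine. Finally, among isotropic input distributions, a fixed embedding of width $m+1$ can remove the floor exactly when the distribution is not spherically symmetric.

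## 1 Motivation and main results

A transformer that performs in-context learning (ICL) adapts to the examples in its prompt while its parameters stay fixed. Dherin et al. [5] showed that this adaptation is equivalent to a rank-one change in the weights of a multi-layer perceptron (MLP). Innocenti and Achour [10] extended the equivalence to every token and block of a Pre-LN transformer, and Goldwaser et al. [8] treated gated and bias-free blocks.

These identities hold for all parameter values, so they leave open how much the updates can reveal about the task. An unexplained observation in [10, Figure A.3] suggests that something is lost. Once layer normalisation (LN) [2] was added, good test performance on linear regression was hard to obtain across many hyperparameter settings. Here we identify the missing information and compute its cost.

We use the regression problem of [10, 17]. The task $\mathbf w$ and the inputs $\mathbf x_1,\dots,\mathbf x_N$ are independent $\mathcal N(0,\mathbf I_m)$ vectors, and $y_i=\langle\mathbf w,\mathbf x_i\rangle$. There are $n=N-1\ge1$ examples. An embedding $\mathbf E\in\mathbb R^{d\times(m+1)}$ produces the tokens

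$$\mathbf z_i=\mathbf E(\mathbf x_i,y_i)\quad(i\le n),\qquad \mathbf z_N=\mathbf E(\mathbf x_N,0),$$

which form the columns of $\mathbf Z$. We call $d$ the *width*. The setup described in [10, §A.2] has $\mathbf E=\mathbf I$ and $d=m+1$. A Pre-LN contextual block is

$$\mathbf q_i=\mathbf z_i+\mathbf A(\mathrm{LN}(\mathbf Z))_{(i)},\qquad \mathbf T(\mathbf Z)_{(i)}=\mathbf q_i+\mathbf W'\sigma\big(\mathbf W\,\mathrm{LN}'(\mathbf q_i)+\mathbf b\big)+\mathbf b'. \tag{1}$$

The contextual layer $\mathbf A$ is any measurable sequence map, for example self-attention. Both normalisations act on each token as

$$\mathbf z\mapsto\boldsymbol\gamma\odot\frac{\mathbf P\mathbf z}{\sqrt{\|\mathbf P\mathbf z\|^2/d+\epsilon}}+\boldsymbol\beta,\qquad \mathbf P=\mathbf I-\tfrac1d\mathbf 1\mathbf 1^T,\quad\epsilon>0.$$

Put $\mathbf p=\mathbf z_N+\mathbf A(\mathrm{LN}(\mathbf z_N))$, $\mathbf f=\mathrm{LN}'(\mathbf p)$ and $\mathbf g_i=\mathrm{LN}'(\mathbf q_i)$. The main result of [10] states that, when $\mathbf f\ne0$, the output $\mathbf T(\mathbf Z)_{(i)}$ can be obtained from the query token alone after the updates

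$$\Delta\mathbf W_i=\frac{\mathbf W(\mathbf g_i-\mathbf f)\mathbf f^T}{\|\mathbf f\|^2},\qquad\Delta\mathbf b'_i=\mathbf q_i-\mathbf p. \tag{2}$$

We set $\Delta\mathbf W_i=0$ if $\mathbf f=0$, and use a superscript $\ell$ for the block.

The prediction $\hat y$ is the last coordinate of the last token after the final block. Let $R_n(\mathbf E)$ be the infimum of the risk $\mathbb E(\hat y-y_N)^2$ over all depths, contextual layers, activations, MLP sizes and parameters. Predicting zero has risk $m$. Finally, define

$$\Phi(\tau)=e^{-\tau^2/2}\,\mathbb E\!\left[\frac{G^2}{\cosh(\tau G)}\right],\qquad G\sim\mathcal N(0,1). \tag{3}$$

> **Theorem 1 (twin tasks).** Let $\mathbf E=\mathbf I$, and define the twin of $\mathbf w$ by
> $$\mathbf w^*=\mathbf w+\tfrac2m\big(1-\langle\mathbf 1,\mathbf w\rangle\big)\mathbf 1.$$
> (i) For every network and query, the joint law of all the $\Delta\mathbf W_i^\ell$, all the $\Delta\mathbf b_N'^{\,\ell}$ and $\hat y$ is the same under $\mathbf w$ and $\mathbf w^*$. No other pair of distinct tasks has this property.
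>
> (ii) For every $n$, $R_n(\mathbf I)>\Phi(m^{-1/2})$. For fixed $m$, $R_n(\mathbf I)=\Phi(m^{-1/2})+\Theta(1/n)$.

For $m=2$, the dimension used in [10], the twin of addition is the zero function. Indeed, LN cannot distinguish $(x_1,x_2,x_1+x_2)$ from $(-x_2,-x_1,0)$, and the inputs of these two tokens have the same distribution. Numerically the floor is $\Phi(2^{-1/2})\approx0.469$, or about 23% of the risk of predicting zero. With RMSNorm (which omits $\mathbf P$) or without normalisation, the same infimum is zero for $n\ge m$. No choice of hyperparameters can therefore close the gap for the architecture described in [10].

A learned embedding can move the twin of a typical task far into the tail of the prior. Doing so adds noise to what the network sees of the labels. Our second result resolves this trade-off. Let $R_{n,d}$ be the infimum of $R_n(\mathbf E)$ over all embeddings of width $d$.

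> **Theorem 2 (optimal risk at each width).** If $d\ge m+2$, then $R_{n,d}=\max(m-n,0)$.
>
> Otherwise, fix $k=m+1-d\ge0$ and let $n/d\to\infty$, with $d\ge2$ either fixed or growing. Then
> $$R_{n,d}=\begin{cases}(1+o(1))\,\dfrac{2m-1}{n}\log\dfrac nm,& k=0,\\[3mm] k+(1+o(1))\sqrt{\dfrac{k(2d-3)}{n}},& k\ge1.\end{cases} \tag{4}$$
> For $k=0$, it is asymptotically optimal to leave the inputs unchanged and multiply the context labels by $(2m\log(n/m))^{-1/2}$. With RMSNorm or without normalisation, the optimal risk at width $d$ is exactly $R_{n,d+1}$.

The floor also depends on a symmetry of the inputs. For a fixed embedding it is either present in full or absent.

> **Theorem 3 (general inputs).** Draw the inputs from any law $\mu$ with $\mathbb E[\mathbf x\mathbf x^T]=\mathbf I_m$, keeping $\mathbf w$ Gaussian. Let $d=m+1$, and let $\mathbf E$ be invertible with $\mathbf E(\mathbf e,\tau)$ proportional to $\mathbf 1$, where $\|\mathbf e\|=1$ and $\tau>0$. Then
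> $$\lim_{n\to\infty}R_n(\mathbf E)=\begin{cases}\Phi(\tau),&\text{if $\mu$ is invariant under }\mathbf I-2\mathbf e\mathbf e^T,\\0,&\text{otherwise.}\end{cases}$$
> Moreover, some fixed embedding of width $m+1$ has $R_n(\mathbf E)\to0$ if and only if $\mu$ is not spherically symmetric.

By Maxwell's theorem [6, §III.4], a spherically symmetric law with independent coordinates in dimension $m\ge2$ is Gaussian. Among isotropic product distributions, the usual benchmark is thus the only one for which every fixed embedding of this width has a floor.

In all three theorems, the lower bounds allow arbitrary contextual layers and depth. The infima are approached by two blocks with single-head causal softmax attention and GeLU MLPs. Proofs are in §A.1.

Our starting point, that Pre-LN blocks never read the mean of a token, is known. Jiang et al. [11] used it to convert Pre-LN models into RMS-type models with one fewer coordinate, which is the idea behind the last sentence of Theorem 2. What we add is the statistical consequence: which tasks become indistinguishable, and the sharp risk that results. Von Oswald et al. [14] observed empirically that LN can hurt in-context regression. Naim et al. [12] proved that a final normalisation bounds the output of each fixed network and so prevents extrapolation. Our obstruction holds in distribution, is uniform over networks and needs no final normalisation. Raj and Reddy [13] restrict communication between tokens, but give the residual stream enough room to retain each example. Ambiguities caused by Gaussian symmetry are familiar from independent component analysis [4] and unlinked regression [1, 3].

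In summary, the implicit weight updates of the model in [10] can identify a regression task up to one binary choice, and one more coordinate removes the ambiguity. The obstruction concerns linear embeddings no wider than an example, so it does not imply a floor for wide language models. Our upper bounds use large MLPs that depend on $n$, and we have run no experiments. Whether training finds the optimal label scaling remains open.

## A Appendix

### A.1 Proofs and derivations

We first reduce the optimisation over networks to Bayesian estimation (§A.1.1–A.1.2). We then analyse the estimation problem (§A.1.3–A.1.4) and deduce the three theorems. The first two subsections hold for any input law with $\mathbb E[\mathbf x\mathbf x^T]=\mathbf I_m$.

#### A.1.1 A lower bound for any contextual layer and depth

Replace each token $\mathbf z_i$ by $\mathbf z_i+c_i\mathbf 1$. Since $\mathbf P\mathbf 1=0$, the input to $\mathbf A$ in Eq. 1 does not change. Thus $\mathbf q_i$ shifts by $c_i\mathbf 1$ and $\mathbf p$ shifts by $c_N\mathbf 1$, while $\mathbf g_i$ and $\mathbf f$ stay fixed. Induction over blocks gives the following form of the invariance in [11].

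**Lemma 1.** *Under this replacement, the output of every block at position $i$ shifts by $c_i\mathbf 1$, every $\Delta\mathbf W_i^\ell$ is unchanged, and $\Delta\mathbf b_i'^{\,\ell}$ shifts by $(c_i-c_N)\mathbf 1$.*

Write

$$\mathbf u_i=\mathbf P\mathbf z_i,\qquad\bar{\mathbf w}=\mathbb E[\mathbf w\mid\mathbf u_1,\dots,\mathbf u_n],\qquad B_n(\mathbf E)=\mathbb E\|\mathbf w-\bar{\mathbf w}\|^2.$$

By Lemma 1, centring the context tokens leaves $\hat y$ unchanged. Hence $\hat y$ is a function of $(\mathbf u_1,\dots,\mathbf u_n,\mathbf x_N)$. The query is independent of the task and the context, so the best such function is $\langle\bar{\mathbf w},\mathbf x_N\rangle$. Therefore

$$R_n(\mathbf E)\ge\mathbb E\langle\mathbf w-\bar{\mathbf w},\mathbf x_N\rangle^2=B_n(\mathbf E). \tag{5}$$

The same bound holds for any readout of the last token, including one with a final LN.

#### A.1.2 Matching the bound with two blocks

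The construction below adapts quantisation [15] and sum pooling [16]. It uses no additional residual coordinate and no positional encoding.

**Lemma 2.** *Let $d\ge2$. Suppose that*

*(a) $\mathbf 1\notin\mathbf E(\mathbb R^m\times\{0\})$, and*

*(b) $\langle\bar{\mathbf w},\mathbf x_N\rangle$ is a function of $\mathbf u_1,\dots,\mathbf u_N$.*

*Then $R_n(\mathbf E)=B_n(\mathbf E)$, and this value is approached by two-block networks with single-head causal softmax attention and GeLU MLPs.*

*Proof.* We use Hornik's theorem [9]: networks with one hidden layer and a bounded, nonconstant, continuous activation are dense in $L^2$ of every finite Borel measure on Euclidean space. The function $\mathrm{GeLU}(t+1)-\mathrm{GeLU}(t)$ is such an activation, so GeLU networks are also dense. Taking a finitely supported measure shows that they can interpolate arbitrary values on a finite set.

Set $\boldsymbol\gamma=\mathbf 1$ and $\boldsymbol\beta=0$. Then LN is globally Lipschitz, and it maps $V=\mathbf 1^\perp$ homeomorphically onto an open ball of $V$. By (a), there is a linear functional $\varphi$ with $\varphi(\mathbf 1)=1$ that vanishes on all query tokens. We proceed in three steps.

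*Quantisation.* Given a finite Borel partition of $V$, let $j(\mathbf u)\in\{1,\dots,J\}$ be the cell containing $\mathbf u$, and put

$$F=\mathbb E[y_N\mid j(\mathbf u_1),\dots,j(\mathbf u_N)].$$

Take refining partitions that generate the Borel sets. By martingale convergence, $F\to\mathbb E[y_N\mid\mathbf u_1,\dots,\mathbf u_N]$ in $L^2$, and by (b) this limit is $\langle\bar{\mathbf w},\mathbf x_N\rangle$. It therefore suffices to approximate $F$ for a fixed partition. Since the examples are exchangeable, $F$ is a function of $j(\mathbf u_N)$ and the counts $n_j=\#\{i\le N:j(\mathbf u_i)=j\}$.

*The second block.* Fix a unit vector $\mathbf v\in V$, and choose $t_1>\dots>t_J>0$ with $\mathrm{LN}(t_j\mathbf v)=(N+1)^{-j}\mathbf v$. Suppose for now that the second block receives the tokens

$$\tilde{\mathbf z}_i=t_{j(\mathbf u_i)}\mathbf v+\varphi(\mathbf z_i)\mathbf 1.$$

Use zero query and key matrices, so that the last token attends uniformly to all $N$ positions. Take the value-output matrix to be $KN\mathbf I$ with $K>(N+1)^Jt_1$. Since $\varphi(\mathbf z_N)=0$,

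$$\mathbf q_N=\Big(t_{j(\mathbf u_N)}+K\sum_{j=1}^Jn_j(N+1)^{-j}\Big)\mathbf v.$$

Each count is at most $N$, so different count vectors give sums at least $(N+1)^{-J}$ apart. By the choice of $K$, the vector $\mathbf q_N$ determines both the counts and $j(\mathbf u_N)$. It takes finitely many values in $V$, where $\mathrm{LN}'$ is injective. By interpolation, we can choose the MLP so that $\hat y=F$.

*The first block.* Set its attention output to zero. For $\mathbf u=\mathbf P\mathbf z$ we have $\mathbf z-\varphi(\mathbf z)\mathbf 1=\mathbf u-\varphi(\mathbf u)\mathbf 1$, and hence

$$\tilde{\mathbf z}_i-\mathbf z_i=t_{j(\mathbf u_i)}\mathbf v-\mathbf u_i+\varphi(\mathbf u_i)\mathbf 1.$$

The right-hand side is a square-integrable function of $\mathrm{LN}'(\mathbf z_i)$, and it is the same function for every $i$. Apply Hornik's theorem to the sum of the laws of these $N$ normalised tokens. This gives first blocks whose outputs converge to $(\tilde{\mathbf z}_i)_{i\le N}$ in $L^2$. The second block is fixed and globally Lipschitz, because its attention weights are constant. Thus $\hat y\to F$ in $L^2$. ∎

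For RMSNorm or no normalisation, Eq. 5 and Lemma 2 hold with $\mathbf P$ replaced by $\mathbf I$. In the proof one takes $V=\mathbb R^d$ and $\varphi=0$. Condition (a) is then unnecessary, and $d=1$ is allowed.

#### A.1.3 Reduction to regression with unknown noise

We return to Gaussian inputs. Fix $1\le r\le m$ and $\tau\ge0$, and put $k=m-r$. Split $\mathbf x=(\mathbf x',\mathbf x'')$ and $\mathbf w=(\mathbf w',\mathbf w'')$ in $\mathbb R^{r-1}\times\mathbb R^{k+1}$, and let $\mathbf e$ be a unit vector in the second factor. Suppose that we observe only

$$\mathbf x_i'\quad\text{and}\quad\tilde y_i=y_i-\tau\langle\mathbf e,\mathbf x_i''\rangle,\qquad i\le n. \tag{6}$$

We will see that this covers all the embeddings that matter. Write $\operatorname{mmse}(\cdot)$ for the minimum mean squared error given these data, and let $\rho_n(\tau)=\operatorname{mmse}(\mathbf w)$.

Set $\boldsymbol\theta=\tau\mathbf e-\mathbf w''$ and $s=\|\boldsymbol\theta\|$. Then

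$$\tilde y_i=\langle\mathbf w',\mathbf x_i'\rangle+s\,\xi_i,\qquad\xi_i=-\langle\boldsymbol\theta,\mathbf x_i''\rangle/s. \tag{7}$$

The $\xi_i$ are independent standard Gaussians, independent of $\mathbf w$ and the $\mathbf x_i'$. The coefficients $\mathbf w''$ are therefore visible only through the noise level $s$. Note that

$$\mathbb Es\ge\tau,\qquad\mathbb Es^2=\tau^2+k+1. \tag{8}$$

Given $s$, the direction $\mathbf U=\boldsymbol\theta/s$ has density proportional to $\exp(\kappa\langle\mathbf e,\mathbf U\rangle)$ on the unit sphere, where $\kappa=\tau s$. For $k=0$ the sphere has two points. Let $a(\kappa)$ be the mean of $\langle\mathbf e,\mathbf U\rangle$ under this law. Its variance is $a'(\kappa)\in(0,1]$. Also $a(0)=0$, so $0\le a\le1$ on $[0,\infty)$.

By symmetry, $\mathbb E[\boldsymbol\theta\mid s]=h(s)\mathbf e$ with $h(s)=s\,a(\tau s)$. Define

$$\Phi_k(\tau)=\mathbb E\operatorname{Var}(\langle\mathbf e,\boldsymbol\theta\rangle\mid s)=\mathbb E[s^2a'(\tau s)].$$

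The vector $\boldsymbol\theta-h(s)\mathbf e$ has mean zero given $s$ and the data, and its mean squared norm is $k+\Phi_k(\tau)$. Consequently,

$$\rho_n(\tau)=k+\Phi_k(\tau)+\operatorname{mmse}(\mathbf w')+\operatorname{mmse}(h(s)). \tag{9}$$

**Lemma 3.** *The constant $M_k=\sup_{\kappa\ge0}\kappa^2a'(\kappa)$ is finite. The function $\Phi_k$ is positive and continuous on $[0,\infty)$, and $\tau^2\Phi_k(\tau)\to k/2$ as $\tau\to\infty$. Moreover $\Phi_0=\Phi$, and there is a constant $c>0$ such that*

$$c\,\tau^{-3}e^{-\tau^2/2}\le\Phi(\tau)\le e^{-\tau^2/2}\qquad(\tau\ge1). \tag{10}$$

*Proof.* We first show that $\kappa^2a'(\kappa)\to k/2$. For $k=0$ this follows from $a=\tanh$. For $k\ge1$, the variable $Y=\kappa(1-\langle\mathbf e,\mathbf U\rangle)$ has density proportional to

$$t^{k/2-1}\Big(1-\frac t{2\kappa}\Big)^{k/2-1}e^{-t},\qquad0<t<2\kappa.$$

Multiply this by $t^j$ with $j\in\{0,1,2\}$. The integral over $(0,\kappa)$ tends to $\Gamma(k/2+j)$ by dominated convergence, and the integral over $(\kappa,2\kappa)$ is $O(\kappa^{k/2+2}e^{-\kappa})$. Thus $\kappa^2a'(\kappa)=\operatorname{Var}Y\to k/2$, and $M_k<\infty$ by continuity.

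Positivity and continuity of $\Phi_k$ follow from $0<a'\le1$, the formula $s=\|\tau\mathbf e-\mathbf w''\|$ and dominated convergence. Bounded convergence gives $\tau^2\Phi_k(\tau)=\mathbb E[(\tau s)^2a'(\tau s)]\to k/2$.

For $k=0$, the density of $s$ is $2\phi(s)e^{-\tau^2/2}\cosh(\tau s)$, where $\phi$ is the standard normal density. Together with $a'=\cosh^{-2}$, this gives Eq. 3. The upper bound in Eq. 10 uses $\cosh\ge1$. The lower bound follows by restricting the expectation to $|G|\le1/\tau$. ∎

#### A.1.4 Bounds at finite context length

**Proposition 4.** *For all $n\ge1$ and $\tau\ge0$,*

$$\rho_n(\tau)\ge k+\Phi_k(\tau)+\Big(r-\frac12\Big)\frac{\tau^2}{n+\tau^2+k+1}. \tag{11}$$

*For $n>r$ and $\tau>0$,*

$$\rho_n(\tau)\le k+\Phi_k(\tau)+\Big(r-\frac12\Big)\frac{\big(\sqrt{\tau^2+k+1}+M_k/\tau\big)^2}{n-r}. \tag{12}$$

*Proof.* We bound the last two terms of Eq. 9. The term in $\mathbf w'$ is absent when $r=1$.

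*Lower bound for $\mathbf w'$.* Revealing $s$ can only reduce the error. The posterior covariance of $\mathbf w'$ is then $(\mathbf I+s^{-2}\sum_i\mathbf x_i'\mathbf x_i'^T)^{-1}$. A positive definite matrix $\mathbf H$ of order $r-1$ satisfies $\operatorname{tr}\mathbf H^{-1}\ge(r-1)^2/\operatorname{tr}\mathbf H$. Applying Jensen's inequality over the inputs, followed by Cauchy–Schwarz and Eq. 8, gives

$$\operatorname{mmse}(\mathbf w')\ge(r-1)\,\mathbb E\frac{s^2}{n+s^2}\ge(r-1)\frac{(\mathbb Es)^2}{n+\mathbb Es^2}\ge\frac{(r-1)\tau^2}{n+\tau^2+k+1}. \tag{13}$$

*Lower bound for $h(s)$.* We apply the van Trees method [7] to dilations of $\boldsymbol\theta$. Reveal $\mathbf w'$, so that the relevant data become $\boldsymbol\zeta=s\boldsymbol\xi$, and let $\hat h=\mathbb E[h(s)\mid\boldsymbol\zeta]$. The joint density is

$$\pi(\boldsymbol\theta,\boldsymbol\zeta)\propto s^{-n}\exp\Big(-\frac{\|\boldsymbol\theta-\tau\mathbf e\|^2}2-\frac{\|\boldsymbol\zeta\|^2}{2s^2}\Big).$$

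Direct differentiation gives

$$D:=\frac{\operatorname{div}_{\boldsymbol\theta}(\boldsymbol\theta\,\pi)}{\pi}=\big(k+1-\|\mathbf w''\|^2\big)+\tau\langle\mathbf e,\mathbf w''\rangle+\big(\|\boldsymbol\xi\|^2-n\big).$$

The three terms are centred and uncorrelated, so $\mathbb ED^2=2(k+1)+\tau^2+2n$.

For fixed $\boldsymbol\zeta\ne0$, the density decays faster than any power of $s$ both at zero and at infinity. We may therefore integrate by parts in $\boldsymbol\theta$ without boundary terms. Fubini's theorem applies because $\hat h-h(s)$ and $D$ are square-integrable. We obtain

$$\mathbb E[(\hat h-h(s))D]=\mathbb E[s\,h'(s)]\ge\mathbb Eh(s)=\tau,$$

where the inequality uses $s\,h'(s)=h(s)+\tau s^2a'(\tau s)$. By Cauchy–Schwarz,

$$\operatorname{mmse}(h(s))\ge\frac{\tau^2}{2n+\tau^2+2k+2}\ge\frac12\cdot\frac{\tau^2}{n+\tau^2+k+1}.$$

Adding Eq. 13 proves Eq. 11.

*Upper bound for $\mathbf w'$.* Apply least squares to Eq. 7. For $n>r$, the mean of the inverse Wishart matrix $(\sum_i\mathbf x_i'\mathbf x_i'^T)^{-1}$ is $\mathbf I/(n-r)$. Hence

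$$\operatorname{mmse}(\mathbf w')\le\frac{r-1}{n-r}\,\mathbb Es^2. \tag{14}$$

*Upper bound for $h(s)$.* Put $\nu=n-r+1$, and let $\hat s^2$ be the residual sum of squares divided by $\nu$. The ratio $\hat s/s$ is independent of $s$ and distributed as $\chi_\nu/\sqrt\nu$.

We need the classical bound $(\mathbb E\chi_\nu)^2\ge\nu-\frac12$. To check it, use $\mathbb E\chi_{\nu+2}=\frac{\nu+1}\nu\mathbb E\chi_\nu$. Replacing $\nu$ by $\nu+2$ multiplies the ratio $(\mathbb E\chi_\nu)^2/(\nu-\frac12)$ by $1-1/(2\nu^3+3\nu^2)<1$. The ratio tends to $1$, so it is always at least $1$. It follows that

$$\mathbb E\Big(\frac{\hat s}s-1\Big)^2\le2\Big(1-\sqrt{1-\tfrac1{2\nu}}\Big)\le\frac1{2\nu-\frac12}\le\frac1{2(n-r)}.$$

For $0<s_1<s_2$, the bounds $0\le a\le1$ and $0\le a'(\kappa)\le M_k/\kappa^2$ give

$$0\le h(s_2)-h(s_1)\le(s_2-s_1)+s_1\int_{\tau s_1}^{\tau s_2}\frac{M_k}{\kappa^2}\,d\kappa=(s_2-s_1)\Big(1+\frac{M_k}{\tau s_2}\Big).$$

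Since $\max(s,\hat s)\ge s$, this implies $|h(\hat s)-h(s)|\le(s+M_k/\tau)\,|\hat s/s-1|$. Therefore

$$\operatorname{mmse}(h(s))\le\frac{\mathbb E(s+M_k/\tau)^2}{2(n-r)}.$$

Adding Eq. 14 and using Minkowski's inequality with Eq. 8 proves Eq. 12. ∎

#### A.1.5 Twin tasks and the risk floor (Theorem 1)

Let $d=m+1$, and let $\mathbf E$ be invertible with $\mathbf E(\mathbf e,\tau)$ proportional to $\mathbf 1$, where $\|\mathbf e\|=1$ and $\tau>0$. The kernel of $\mathbf P\mathbf E$ is spanned by $(\mathbf e,\tau)$. Observing $\mathbf u_i$ is therefore equivalent to observing Eq. 6 with $r=m$, where $\mathbf x'$ is the component of $\mathbf x$ orthogonal to $\mathbf e$.

Since $\tau>0$, condition (a) of Lemma 2 holds. Also $\mathbf u_N$ determines $\mathbf x_N$, which gives (b). Thus

$$R_n(\mathbf E)=B_n(\mathbf E)=\rho_n(\tau). \tag{15}$$

The first equality does not require Gaussian inputs. For $\mathbf E=\mathbf I$ we have $\mathbf e=\mathbf 1/\sqrt m$ and $\tau=1/\sqrt m$. Part (ii) now follows from Proposition 4 with $k=0$.

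For part (i), define

$$\mathbf S=\mathbf I-2\mathbf e\mathbf e^T,\qquad\mathbf w^*=\mathbf S\mathbf w+2\tau\mathbf e. \tag{16}$$

For $\mathbf E=\mathbf I$ this is the twin in Theorem 1. Since $\mathbf S\mathbf w^*=\mathbf w-2\tau\mathbf e$,

$$\big(\mathbf S\mathbf x,\langle\mathbf w^*,\mathbf S\mathbf x\rangle\big)=\big(\mathbf x,\langle\mathbf w,\mathbf x\rangle\big)-2\langle\mathbf e,\mathbf x\rangle\,(\mathbf e,\tau).$$

Couple a prompt for $\mathbf w$ with the prompt for $\mathbf w^*$ that has context inputs $\mathbf S\mathbf x_i$ and the same query. The second prompt has the correct law because $\mathbf S$ is orthogonal. For $\mathbf E=\mathbf I$, its tokens differ from the original ones by $c_i\mathbf 1$, where $c_i=-\frac2m\langle\mathbf 1,\mathbf x_i\rangle$ for $i\le n$ and $c_N=0$. By Lemma 1, all the quantities in part (i) agree on the two prompts. The only updates that change are the bias updates at context positions.

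For the converse, take one block with $\mathbf A=0$, $\mathbf W=\mathbf I$, $\boldsymbol\gamma=\mathbf 1$ and $\boldsymbol\beta=0$, and fix a nonzero query. Then $\mathbf f$ is a fixed nonzero vector, and $\Delta\mathbf W_1\mathbf f+\mathbf f=\mathrm{LN}'(\mathbf z_1)$ determines $\mathbf u_1$. The law of $\Delta\mathbf W_1$ under a task $\mathbf w$ therefore determines

$$\mathbb E[\tilde y_1\mathbf x_1'\mid\mathbf w]=\mathbf w'\quad\text{and}\quad\mathbb E[\tilde y_1^2\mid\mathbf w]=\|\mathbf w'\|^2+(\langle\mathbf e,\mathbf w\rangle-\tau)^2.$$

These determine the pair $\{\mathbf w,\mathbf w^*\}$. ∎

#### A.1.6 Extension to learned embeddings of any width (Theorem 2)

Suppose first that $d\ge m+2$. Given the complete examples, the posterior covariance of $\mathbf w$ is the projection onto the orthogonal complement of $\mathbf x_1,\dots,\mathbf x_n$. Its trace is almost surely $\max(m-n,0)$, which bounds every risk from below. An injective $\mathbf E$ with range in $\mathbf 1^\perp$ loses no information and satisfies the hypotheses of Lemma 2, so equality holds. With RMSNorm or without normalisation, the same argument applies to any injective $\mathbf E$, including $\mathbf E=\mathbf I$.

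Now let $2\le d\le m+1$ and $r=d-1$. We claim that

$$R_{n,d}=\inf_{\tau\ge0}\rho_n(\tau). \tag{17}$$

The rows of $\mathbf P\mathbf E$ span a space of linear functionals of $(\mathbf x,y)$ of dimension at most $r$. If none of them involves $y$, then $B_n(\mathbf E)=m\ge\rho_n(0)$. Otherwise, enlarge the space to dimension $r$, which can only reduce the Bayes risk. Its functionals that do not involve $y$ form a subspace of dimension $r-1$. It also contains a functional $y-\langle\mathbf t,\mathbf x\rangle$, and we may take $\mathbf t$ orthogonal to that subspace. Rotating $\mathbf x$ and $\mathbf w$ together gives Eq. 6 with $\tau=\|\mathbf t\|$. By Eq. 5, $R_n(\mathbf E)\ge\rho_n(\tau)$.

Conversely, let $\mathbf E$ be the map $(\mathbf x,y)\mapsto(\mathbf x',y-\tau\langle\mathbf e,\mathbf x''\rangle)$ followed by an isomorphism from $\mathbb R^r$ to $\mathbf 1^\perp$. Condition (a) of Lemma 2 is immediate. The posterior mean of $\mathbf w''$ is a multiple of $\mathbf e$, and it vanishes when $\tau=0$. Since $\mathbf u_N$ determines $\mathbf x_N'$ and $\tau\langle\mathbf e,\mathbf x_N''\rangle$, condition (b) holds too. Hence $R_n(\mathbf E)=\rho_n(\tau)$, which proves Eq. 17.

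With RMSNorm or without normalisation, this argument applies with $r=d$ whenever $d\le m$. Together with the first paragraph, it proves the last sentence of Theorem 2.

It remains to optimise over $\tau$. Put $\delta=(r-\frac12)/n=(2d-3)/(2n)$, so that $\delta\to0$ and $r/n\to0$.

*Upper bounds.* If $\tau\to\infty$, Eq. 12 gives

$$\rho_n(\tau)-k\le\Phi_k(\tau)+(1+o(1))\,\delta\tau^2.$$

For $k\ge1$, take $\tau^2=\sqrt{k/(2\delta)}$. By Lemma 3, the right-hand side is $(1+o(1))\sqrt{2k\delta}$.

For $k=0$, take $\tau^2=2\log(n/m)$. Then $\Phi(\tau)\le m/n\le2\delta$, and the right-hand side is at most $(2+o(1))\,\delta\log(n/m)$. The embedding $\operatorname{diag}(1,\dots,1,\lambda)$ has $\tau=1/(\lambda\sqrt m)$ in Eq. 15. It therefore achieves this bound with $\lambda=(2m\log(n/m))^{-1/2}$.

*Lower bounds.* Choose $\tau$ with $\rho_n(\tau)\le R_{n,d}+\delta$. The slack $\delta$ is negligible compared with both claimed rates. The upper bounds show that $\rho_n(\tau)-k\to0$. By Eq. 11, both $\Phi_k(\tau)$ and $\tau^2/(n+\tau^2+k+1)$ then tend to zero. The first limit forces $\tau\to\infty$, since $\Phi_k$ is positive and continuous. The second forces $\tau^2=o(n)$. Thus Eq. 11 becomes

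$$\rho_n(\tau)-k\ge\Phi_k(\tau)+(1-o(1))\,\delta\tau^2.$$

For $k\ge1$, Lemma 3 and the inequality of arithmetic and geometric means give

$$\rho_n(\tau)-k\ge(1-o(1))\Big(\frac k{2\tau^2}+\delta\tau^2\Big)\ge(1-o(1))\sqrt{2k\delta}.$$

For $k=0$, Eq. 10 and the upper bound imply that eventually

$$c\,\tau^{-3}e^{-\tau^2/2}\le\rho_n(\tau)\le3\,\frac mn\log\frac nm.$$

Taking logarithms gives $\tau^2\ge(2-o(1))\log(n/m)$, and so $\rho_n(\tau)\ge(2-o(1))\,\delta\log(n/m)$. Substituting the value of $\delta$ yields Eq. 4. ∎

#### A.1.7 Extension to any isotropic input distribution (Theorem 3)

Fix a unit vector $\mathbf e$ and $\tau\ge0$. Observing an example modulo the direction $(\mathbf e,\tau)$ is equivalent to observing

$$(\mathbf I-\mathbf e\mathbf e^T)\mathbf x+(y-\tau\langle\mathbf e,\mathbf x\rangle)\,\mathbf e=\mathbf M_{\mathbf w}\mathbf x,\qquad\mathbf M_{\mathbf w}=\mathbf I+\mathbf e\big(\mathbf w-(1+\tau)\mathbf e\big)^T.$$

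We have $\mathbf M_{\mathbf w}\mathbf e=(\langle\mathbf e,\mathbf w\rangle-\tau)\mathbf e$ and $\det\mathbf M_{\mathbf w}=\langle\mathbf e,\mathbf w\rangle-\tau$. Discard the null set of tasks for which this determinant vanishes, and let $\mu_{\mathbf w}$ be the law of $\mathbf M_{\mathbf w}\mathbf x$. Define $\mathbf S$ and $\mathbf w^*$ by Eq. 16. Checking separately on $\mathbf e$ and on $\mathbf e^\perp$ gives $\mathbf M_{\mathbf w^*}=\mathbf M_{\mathbf w}\mathbf S$. In particular, $\mu_{\mathbf w^*}=\mu_{\mathbf w}$ whenever $\mathbf S$ preserves $\mu$.

Conversely, suppose that $\mu_{\mathbf w}=\mu_{\tilde{\mathbf w}}$ with $\mathbf w\ne\tilde{\mathbf w}$. Then $\mathbf O=\mathbf M_{\tilde{\mathbf w}}^{-1}\mathbf M_{\mathbf w}$ preserves $\mu$. It therefore preserves the second moment $\mathbf I$, so it is orthogonal. Moreover,

$$\mathbf O-\mathbf I=\frac{\mathbf e(\mathbf w-\tilde{\mathbf w})^T}{\langle\mathbf e,\tilde{\mathbf w}\rangle-\tau}$$

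has range $\operatorname{span}(\mathbf e)$. An orthogonal matrix $\mathbf O$ fixes every vector orthogonal to the range of $\mathbf O-\mathbf I$. Hence $\mathbf O=\mathbf S$. It follows that $\mathbf S$ preserves $\mu$ and that $\tilde{\mathbf w}=\mathbf w^*$.

If $\mathbf S$ does not preserve $\mu$, let $\mathbf w^\circ=\mathbf w$. Otherwise, let $\mathbf w^\circ$ be the member of $\{\mathbf w,\mathbf w^*\}$ with $\langle\mathbf e,\mathbf w^\circ\rangle>\tau$. In both cases, the law of the observations depends on $\mathbf w$ only through $\mathbf w^\circ$.

The infinite sequence of observations also determines $\mathbf w^\circ$ almost surely. Indeed, its empirical laws converge weakly to $\mu_{\mathbf w^\circ}$. The map $\mathbf w^\circ\mapsto\mu_{\mathbf w^\circ}$ is a continuous injection on an open subset of $\mathbb R^m$, so it has a Borel inverse on its range.

By martingale convergence, the posterior mean of $\mathbf w$ tends to $\mathbb E[\mathbf w\mid\mathbf w^\circ]$ in $L^2$. The Bayes risk therefore decreases to

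$$\mathbb E\big\|\mathbf w-\mathbb E[\mathbf w\mid\mathbf w^\circ]\big\|^2.$$

This is zero if $\mathbf S$ does not preserve $\mu$. Otherwise, knowing $\mathbf w^\circ$ amounts to knowing $\mathbf w'$ and $s=|\langle\mathbf e,\mathbf w\rangle-\tau|$, so the limit is $\Phi_0(\tau)=\Phi(\tau)$. The first equality in Eq. 15 now proves the first assertion of Theorem 3.

Reflections generate the orthogonal group. If $\mu$ is not spherically symmetric, some reflection $\mathbf I-2\mathbf e\mathbf e^T$ therefore fails to preserve it. Any invertible $\mathbf E$ with $\mathbf E(\mathbf e,1)=\mathbf 1$ then has $R_n(\mathbf E)\to0$.

Finally, let $\mu$ be spherically symmetric, and let $\mathbf E$ be any embedding of width $m+1$, possibly singular. The kernel of $\mathbf P\mathbf E$ contains either $(\mathbf 0,1)$ or some $(\mathbf e,\tau)$ with $\|\mathbf e\|=1$ and $\tau\ge0$. In the first case the labels are invisible, and $B_n(\mathbf E)=m$. In the second case $\mathbf u_i$ is a function of $\mathbf M_{\mathbf w}\mathbf x_i$, so $B_n(\mathbf E)\ge\Phi(\tau)>0$ for every $n$. By Eq. 5, the risk stays bounded away from zero in both cases. ∎
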